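# Critical branching avalanches from Hamiltonian waves with quasirandom couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The statistics of neuronal avalanches are usually attributed to critical branching. We prove that a conservative, noise-free wave system can generate them. The system has three wave branches on a ring. Its cubic couplings have quasirandom signs, for example Legendre symbols, and join only waves with distinct group velocities. Initial data are drawn from an invariant Gaussian measure. In the limit of a large ring followed by weak coupling, resonantly coupled modes become Ornstein–Uhlenbeck processes for all kinetic times. We record avalanches along one orbit by thresholding the intensity of two such modes travelling in opposite directions. As the threshold tends to zero, a fixed fraction of the avalanches acquires exactly the law of Feller's critical branching diffusion, with duration exponent 2, size exponent 3/2 and an asymptotically parabolic mean shape. The rest form an exponential shoulder. For $m\ge2$ modes of the same limiting wavelength the exponents are $m$ and $(m+1)/2$. Poisson spikes driven by the intensity converge in total variation to the death times of a branching process with immigration, which is nearly critical at high firing rates.

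---

Cortical activity is described both in terms of rhythms and waves [1] and in terms of cascades of discrete events. The second description rests on the neuronal avalanches of Beggs and Plenz [2], whose durations and sizes have densities close to $T^{-2}$ and $S^{-3/2}$. These are the exponents of a critical branching process [3]. Together with the relation between size and duration and the collapse of avalanche shapes [4], they are the main evidence that cortex operates near a branching threshold.

Galinsky and Frank [5] proposed that avalanches are instead a property of nonlinear waves, and that a general cubic wave Hamiltonian must produce them. They obtain the exponents by changing variables in a spike detection probability for one periodic mode. This leaves open whether the events counted along an orbit of an interacting wave system can have branching statistics.

Several stochastic mechanisms are known. An imposed time-dependent drive can produce approximate avalanche scaling [6]. Le Doussal and Wiese found the size exponent of returning excursions in a mean-field interface model that is equivalent to a branching diffusion with immigration [7]. This exponent reflects the classical duality of Bessel processes [8]. Clifford and Wei identified Poisson events driven by a squared Ornstein–Uhlenbeck process with the deaths in a branching population [9]. We use both of these ideas, but they take the noise as given.

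Hamiltonian dynamics is known to produce such noise in linear heat baths [10]. For nonlinear Schrödinger waves, Lukkarinen and Spohn obtained the equilibrium covariance for short kinetic times [11], and Deng and Hani derived the kinetic equation for long times [12]. Avalanches require the law of the entire path of a mode over arbitrarily many kinetic times. Kraichnan found closed equations for correlations by averaging over random couplings [13], and related closures occur in some quantum models without disorder [14].

In this Letter we derive the path law, and from it the avalanche law, for a class of cubic wave Hamiltonians that includes explicit examples. There are two new steps. A single deterministic condition on the coupling signs gives Gaussian paths and a closure of Kraichnan's type at all times. A contraction estimate then controls the weak coupling limit of this closure with no restriction on the kinetic time.

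We begin with three branches of complex amplitudes $a_k,b_k,c_k$. The wave number $k$ runs over the subgroup $\Lambda_N$ of order $N$ in $\mathbb T=\mathbb R/2\pi\mathbb Z$. The Hamiltonian is

$$
\begin{aligned}
H={}&\sum_k\big[\omega_a(k)|a_k|^2+\omega_b(k)|b_k|^2+\omega_c(k)|c_k|^2\big]\\
&+\frac{\lambda}{\sqrt N}\sum_{k,l}\varepsilon(k,l)V(k,l)\big(a_kb_l\bar c_{k+l}+\bar a_k\bar b_lc_{k+l}\big),
\end{aligned}\tag{1}
$$

with $0<\lambda\le1$ and $i\dot a_k=\partial H/\partial\bar a_k$, and likewise for $b$ and $c$. The signs $\varepsilon=\pm1$ depend on $N$. The flow conserves $\mathcal N=\sum_k(|a_k|^2+|b_k|^2+2|c_k|^2)$. It therefore exists globally and preserves the Gaussian measure $\mathbb P$ with density proportional to $e^{-\mathcal N}$. We draw the initial condition from $\mathbb P$, and nothing else in the wave dynamics is random.

Regard $\varepsilon$ and $V$ as functions of the triad $(k_1,k_2,k_3)=(k,l,-k-l)$. Any ordered pair of the three slots can serve as coordinates, so $\varepsilon$ is an $N\times N$ matrix $\varepsilon(x,y)$ in six ways. For each of these and each $P\in\Lambda_N$, put

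$$
M_P(x,y)=\varepsilon(x,y)\,\varepsilon(y-P,x+P),\qquad M'_P(x,y)=\varepsilon(x,y)\,\varepsilon(x+P,y-P).\tag{2}
$$

We make two assumptions throughout.

**(A)** The real functions $\omega_a,\omega_b,\omega_c,V$ are smooth, independent of $N$ and $\lambda$, and unchanged when all wave numbers change sign. On the support of $V$, the group velocities $\omega_a'(k)$, $\omega_b'(l)$, $\omega_c'(k+l)$ are pairwise distinct.

**(B)** The signs are quasirandom, in the sense that

$$
Q_N=N^{-5}\sum_M\operatorname{tr}\big[(MM^{\mathsf T})^2\big]\longrightarrow0,\tag{3}
$$

where the sum runs over the $12N$ matrices in (2).

Condition (B) is modelled on the four-cycle criterion for quasirandom graphs [15]. Expanding the trace writes $Q_N$ as twelve averages, over $(P,x,x',y,y')$, of products of eight signs. For independent fair signs, the factor $\varepsilon(x,y)$ is repeated in a fraction at most $7/N$ of the terms, so $Q_N$ has mean at most $84/N$. Thus all but a vanishing fraction of sign patterns satisfy $Q_N\le N^{-1/2}$.

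For an explicit example, let $N$ be an odd prime and take $\varepsilon(k,l)=\chi\big(N(k-l)/2\pi\big)$. Here $\chi$ is the Legendre symbol, with $\chi(0)$ set to $1$. Identify $\Lambda_N$ with the integers modulo $N$. In each of the six coordinate systems, $\varepsilon=\chi(j_1x+j_2y)$ with $j_1$, $j_2$ and $j_1-j_2$ nonzero. Apart from at most four values of $P$, the four factors involving $P$ multiply to $\chi$ of a quartic in $P$. Its roots are distinct except for a fraction $O(1/N)$ of $(x,x',y,y')$. Weil's bound $3\sqrt N$ for the character sum of a squarefree quartic [16] gives $Q_N=O(N^{-1/2})$.

We observe the first branch near wave numbers $\pm k_0$, where $0<k_0<\pi$ and

$$
\kappa=\frac12\sum_l\frac{V(k_0,l)^2}{|\omega_b'(l)-\omega_c'(k_0+l)|}>0.\tag{4}
$$

The sum runs over the $l\in\mathbb T$ with $V(k_0,l)\neq0$ and $\omega_a(k_0)+\omega_b(l)=\omega_c(k_0+l)$. Thus (4) only asks that $k_0$ take part in a resonance. For instance, take $\omega_a=\omega_b=2-\cos k$, $\omega_c=4-\cos k$ and $k_0=\pi/2$, which resonates with $l=3\pi/4$. Then $V$ may equal 1 outside an arbitrarily thin neighbourhood of the curves where two group velocities agree.

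Fix $m\ge1$. Let $K_N\subset\Lambda_N$ consist of $m$ distinct wave numbers, each tending to $k_0$ or to $-k_0$. The observed intensity, in kinetic time $\tau$, is

$$
X(\tau)=\sum_{k\in K_N}|a_k(t)|^2,\qquad \tau=\kappa\lambda^2t.
$$

The principal case is $K_N=\{k,-k\}$. Then $m=2$, and $X$ is the intensity at one wavelength summed over the ring.

To find the law of $X$, we first write the equations of motion symmetrically. Introduce species $s\in\{\pm1,\pm2,\pm3\}$ by

$$
u^1_k=a_k,\qquad u^2_k=b_k,\qquad u^3_k=\sqrt2\,\bar c_{-k},\qquad u^{-s}_k=\overline{u^s_k}.
$$

Under $\mathbb P$, the variables with $s>0$ are independent standard complex Gaussians. Set

$$
(\omega_1,\omega_2,\omega_3)=(\omega_a,\omega_b,-\omega_c),\qquad (g_1,g_2,g_3)=(1,1,-2)/\sqrt2,
$$

with $\omega_{-s}=-\omega_s$ and $g_{-s}=-g_s$. Let $s',s''$ be the two species that have sign opposite to $s$ and absolute value different from $|s|$. The Liouville operator $L=i\,d/dt$ acts by

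$$
Lu^s_k=\omega_s(k)u^s_k+\frac{\lambda g_s}{\sqrt N}\sum_{p+q=-k}\varepsilon V\,u^{s'}_pu^{s''}_q,\tag{5}
$$

where $k,p,q$ occupy the slots $|s|,|s'|,|s''|$ of the triad. The flow gives a unitary group $e^{-itL}$ on $L^2(\mathbb P)$, and polynomials lie in the domain of its generator.

We decompose $L$ by Gaussian degree, as is done for the stochastic Burgers equation in [17]. The adjoint of $\partial^s_k=\partial/\partial u^s_k$ is $D^s_k=u^s_k-\partial^{-s}_k$. Products of the commuting operators $D$, applied to $1$, are the Wick monomials ${:}u\cdots u{:}$. Substitute $u^s_k=D^s_k+\partial^{-s}_k$ in $L=\sum(Lu^s_k)\partial^s_k$. The terms $\omega_s\partial^{-s}_k\partial^s_k$ cancel in pairs. The terms with three derivatives carry the factor $g_1+g_2+g_3=0$. The remaining terms with two derivatives combine through $g_{s'}+g_{s''}=g_s$. This gives

$$
L=\sum_{s,k}\omega_s(k)D^s_k\partial^s_k+\lambda(A+A^*),\qquad A=\sum_{s,k}\frac{g_s}{\sqrt N}\sum_{p+q=-k}\varepsilon V\,D^{s'}_pD^{s''}_q\partial^s_k.\tag{6}
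$$

So $A$ splits one factor of a Wick monomial into two, and $A^*$ merges two factors into one.

A Wick polynomial of degree $d$ has norm at most $\sqrt{d!}$ times the $\ell^2$ norm of its coefficient array, with equality for symmetric arrays. Splitting one index of an array is a map of norm at most $\sqrt2\|V\|_\infty$. Hence $L$ is bounded on polynomials of any fixed degree, uniformly in $N$.

Repeated splitting produces trees. In a tree with root species $s$, each node of species $r$ is either a leaf or has two children, of species $r'$ and $r''$. A labelling assigns a wave number to each node so that every internal node forms a triad with its children. A tree with $n$ internal nodes has $n+1$ leaves. Their labels determine all the others, and the root label $k$ satisfies

$$
\operatorname{sgn}(s)\,k=\sum_{\text{leaves }v}\operatorname{sgn}(s_v)\,k_v.\tag{7}
$$

The labellings with given root label form an $n$-dimensional torus, which we give its uniform probability measure. Let $\mathcal T_{s,k}$ be the orthogonal sum, over trees, of the $L^2$ spaces of these tori. Let $e$ be the function $1$ on the tree with one node.

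Define $h=h_0+\lambda(h_++h_-)$ as follows.

- The operator $h_0$ multiplies by the sum of the leaf frequencies $\omega_{s_v}(k_v)$.
- The operator $h_+$ splits a leaf of species $r$ and multiplies by $g_rV$, summing over leaves.
- Its adjoint $h_-$ deletes two sibling leaves, integrating their free label against $g_rV$, and sums over such pairs.

Let $f=(f_{\mathfrak t})$ be a family of continuous functions of the leaf labels, zero for all but finitely many trees $\mathfrak t$. For a root label in $\Lambda_N$ put

$$
\Phi(f)=\sum_{\mathfrak t}N^{-n/2}\sum_{\text{labellings in }\Lambda_N}f_{\mathfrak t}\,\varepsilon_{\mathfrak t}\;{:}\!\prod_{\text{leaves }v}u^{s_v}_{k_v}\!{:}\,,
$$

where $\varepsilon_{\mathfrak t}$ is the product of the signs of the $n$ triads. Each coefficient array has $\ell^2$ norm at most $\|f_{\mathfrak t}\|_\infty$. We claim that, uniformly in the root label,

$$
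\|L\Phi(f)-\Phi(hf)\|_{L^2(\mathbb P)}\to0\qquad(N\to\infty).\tag{8}
$$

The first term of (6) reproduces $h_0$ exactly, and $A$ reproduces $h_+$ exactly. When $A^*$ merges two siblings, the sign of their triad is squared. What remains is a Riemann sum that converges uniformly to the corresponding term of $h_-$. So it suffices to show that a merger of two leaves $v,w$ that are not siblings is negligible.

Choose $v$ to be at least as deep in the tree as $w$, and let $o$ be its parent. Then $w$ is not a descendant of $o$. Write $x$ for the label of $o$, $y$ for the label of the sibling of $v$, and $x+P$ for the label of $w$. Let $\mathbf q$ list the leaf labels in the subtree of that sibling. Let $\mathbf p$ list the leaf labels outside the subtree of $o$, omitting $w$. Then $(x,\mathbf p,\mathbf q)$ are $n$ free coordinates.

Leaves can merge only if their species have the same sign. Hence $o$ and $w$ have opposite signs and are not siblings, so $\mathbf p$ is nonempty. Apply (7) to the tree cut at $o$. The label $x$ cancels, so $P$ is a function of $\mathbf p$ alone, and it takes all values equally often. Likewise $y$ is a function of $\mathbf q$ that takes all values equally often.

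The merged factor has label $y-P$, so the resulting monomial does not depend on $x$. The signs of the triad at $o$ and of the merging triad multiply to $M_P(x,y)$ or to $M'_P(x,y)$, according to the slot of $w$. We write $M_P$ in both cases. Up to a factor $g_r$, the coefficient of the monomial is

$$
N^{-(n+1)/2}\,\sigma(\mathbf q)\sum_x\phi(x,\mathbf p,\mathbf q)\,\sigma'(x,\mathbf p)\,M_P(x,y).\tag{9}
$$

Here $\sigma,\sigma'$ are signs, and $\phi=f_{\mathfrak t}V$ is a continuous function of the leaf labels.

There are $N^{n-1}$ coefficients, so their $\ell^2$ norm is at most $\|\phi\|_\infty$. By uniform approximation we may therefore assume that $\phi$ is a trigonometric monomial. It then factors into unimodular functions of $x$, $\mathbf p$ and $\mathbf q$. For fixed $\mathbf p$, the sum over $x$ is $M_P^{\mathsf T}$ applied to a vector of norm $\sqrt N$. The squared $\ell^2$ norm of (9) is thus at most

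$$
N^{-3}\sum_P\|M_P\|_{\rm op}^2\le Q_N^{1/2}\to0.
$$

This proves (8). Since $\Phi(e)=u^s_k$ and $L$ is uniformly bounded in each degree, induction gives

$$
\mathsf p(L)u^s_k=\Phi\big(\mathsf p(h)e\big)+o(1)\quad\text{in }L^2(\mathbb P)\tag{10}
$$

for every polynomial $\mathsf p$.

We next show that these variables are asymptotically Gaussian. We use the theorem of Nualart, Peccati and Tudor [18]. It says that finitely many real homogeneous Wick polynomials with convergent covariances converge jointly to a Gaussian vector, provided that all nontrivial self-contractions of their symmetric coefficient arrays tend to zero in $\ell^2$.

Divide the leaves of a tree into two nonempty sets and view its coefficient array as a matrix. By (7), this matrix is block diagonal. Each block has $N^{n-1}$ entries of size $O(N^{-n/2})$, so the operator norm is $O(N^{-1/2})$. This bound holds for every division of the leaves. It therefore survives symmetrization, passage to a real orthonormal basis of Gaussians, and taking real and imaginary parts. The $\ell^2$ norm of a self-contraction is at most such an operator norm times the $\ell^2$ norm of the array. Hence every subsequential joint limit of finitely many variables $\Phi(f)$, with any root labels, is Gaussian.

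Unitarity extends this conclusion to all times. On trees with $j$ leaves, $h$ has norm at most $Cj$. So $\|h^nf\|\le C_f^{\,n+1}n!$ for every $f$ supported on finitely many trees. By Nelson's analytic vector theorem [19], $h$ is essentially self-adjoint on these vectors. The spectral measure $\mu_{s,k}$ of $e$ in $\mathcal T_{s,k}$ has an exponential moment. It is therefore determined by its moments, and polynomials are dense in $L^2(\mu_{s,k})$.

Let $u=u^s_{k_N}$ with $k_N\to k$. Wick polynomials of different degrees are orthogonal, so (10) shows that the moments $\langle u,L^nu\rangle$ converge to those of $\mu_{s,k}$. The spectral measures then converge too, and for every $t$,

$$
\lim_{N\to\infty}\|u(t)-\mathsf p(L)u\|^2=\int|e^{-it\xi}-\mathsf p(\xi)|^2\,\mu_{s,k}(d\xi).
$$

The right side can be made arbitrarily small. Hence the joint limits of finitely many modes at finitely many times are Gaussian.

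The degree one part of $\Phi(\mathsf p(h)e)$ is a multiple of $u$. So $u(t)$ is asymptotically orthogonal to every other coordinate $u^r_l$, including $\bar u$. Stationarity then determines all covariances. The bound $\mathbb E|u(t)-u(t')|^2\le C|t-t'|^2$ gives tightness. Thus, at fixed $\lambda$, distinct modes converge to independent, circular, stationary Gaussian processes with spectral measures $\mu_{s,k}$.

These measures satisfy a closed equation. Removing the root identifies the orthogonal complement of $e$ with the direct integral over $p$ of $\mathcal T_{s',p}\otimes\mathcal T_{s'',q}$, where $q=-k-p$. The compression of $h$ to this space is $h\otimes1+1\otimes h$, and

$$
he=\omega_s(k)e+\lambda g_sV\,e\otimes e.
$$

Comparing moments shows that the spectral measure of $Ve\otimes e$ for the compression is $\int V^2\,\mu_{s',p}*\mu_{s'',q}\,dp/2\pi$.

Let $\nu_{s,k}$ be the image of $\mu_{s,k}$ under $\xi\mapsto(\xi-\omega_s(k))/\lambda^2$. For $\operatorname{Im}\zeta>0$ write $G[\nu](\zeta)=\int(\zeta-y)^{-1}\nu(dy)$. The Schur complement formula for $\langle e,(z-h)^{-1}e\rangle$ at $z=\omega_s(k)+\lambda^2\zeta$ reads

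$$
\begin{aligned}
G[\nu_{s,k}](\zeta)&=\frac1{\zeta-\Sigma_{s,k}(\zeta)},\\
\Sigma_{s,k}(\zeta)&=\frac{g_s^2}{\lambda^2}\int V^2\,G[\nu_{s',p}*\nu_{s'',q}]\Big(\zeta+\frac\Omega{\lambda^2}\Big)\frac{dp}{2\pi},
\end{aligned}\tag{11}
$$

where $\Omega=\omega_s(k)-\omega_{s'}(p)-\omega_{s''}(q)$ is the frequency mismatch.

We now let $\lambda\to0$ in (11). By (A), $\partial_p\Omega\ne0$ on the support of $V$. So the image of $g_s^2V^2dp/2\pi$ under $\Omega$ has a density $\rho_{s,k}(w)$ that is smooth and compactly supported in $(k,w)$. Let $\bar\rho$ bound all these densities. With $v=\Omega/\lambda^2$,

$$
\frac{g_s^2}{\lambda^2}\int V^2F(v)\frac{dp}{2\pi}=\int\rho_{s,k}(\lambda^2v)F(v)\,dv.\tag{12}
$$

Define

$$
\Gamma_{s,k}=\lim_{\eta\downarrow0}\int\frac{\rho_{s,k}(w)}{w+i\eta}\,dw.
$$

This is continuous in $k$ and has imaginary part $-\pi\rho_{s,k}(0)\le0$. Let $\nu^0_{s,k}$ be the Cauchy law, or point mass, with transform $(\zeta-\Gamma_{s,k})^{-1}$. Under convolution the parameters of such laws add. Our aim is to show that $\nu_{s,k}\to\nu^0_{s,k}$.

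Let $\Sigma^0$ be the integral in (11) with $\nu^0$ in place of $\nu$. We first check that for $\operatorname{Im}\zeta\ge1$, uniformly in $s$ and $k$,

$$
|\Sigma^0|\le C_0,\qquad \Sigma^0\to\Gamma\ \text{ uniformly for bounded }\zeta.\tag{13}
$$

The kernel in $\Sigma^0$ is $(\zeta+v-\tilde\Gamma)^{-1}$, where $\tilde\Gamma=\Gamma_{s',p}+\Gamma_{s'',q}$. Omitting $\tilde\Gamma$ gives $\int\rho_{s,k}(w)(w+\lambda^2\zeta)^{-1}dw$. This has both properties in (13), because $\rho$ is smooth and compactly supported. The difference of the two kernels is $O(|\zeta+v|^{-2})$, so its contribution is bounded by (12).

To see that this contribution vanishes, take any sequence with $\lambda\to0$ and $(k,\zeta)$ convergent. Use a partition of unity to make $v$ the variable of integration. By dominated convergence, the limit is a finite combination of integrals

$$
\int_{\mathbb R}\Big[\frac1{\zeta+v-\tilde\Gamma}-\frac1{\zeta+v}\Big]dv
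$$

with constant $\tilde\Gamma$. Each is zero, since both poles lie in the lower half plane. This proves (13). We enlarge $C_0$ so that $C_0\ge1$ and $|\Gamma|\le C_0$.

Next suppose that $\eta\ge2C_0$, and that $|\Sigma_{s,k}|\le\eta/2$ for all $s,k$ on the line $\operatorname{Im}\zeta=\eta$. On that line,

$$
|G[\nu]-G[\nu^0]|\le\frac{4|\Sigma-\Gamma|}{|\zeta|^2},\qquad \int\frac{\nu(dy)}{|\zeta-y|^2}=\frac{\eta-\operatorname{Im}\Sigma}{\eta\,|\zeta-\Sigma|^2}\le\frac6{|\zeta|^2}.\tag{14}
$$

The second bound also holds for $\nu^0$. Marking the two children by primes, we have

$$
\begin{aligned}
G[\nu'*\nu''-\nu^{0\prime}*\nu^{0\prime\prime}](\zeta)={}&\int G[\nu'-\nu^{0\prime}](\zeta-y)\,\nu''(dy)\\
&+\int G[\nu''-\nu^{0\prime\prime}](\zeta-y)\,\nu^{0\prime}(dy).
\end{aligned}\tag{15}
$$

Let $E$ be the supremum of $|\Sigma-\Gamma|$ over $s$, $k$ and the line. By (14), the expression (15) is at most $48E/|\zeta|^2$ in modulus. Inserting this in (11) and using (12) gives

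$$
|\Sigma-\Sigma^0|\le48\pi\bar\rho\,E/\eta.\tag{16}
$$

This estimate needs no regularity of $\nu_{s,k}$ in $k$.

Since $E\le\eta$, it follows that $|\Sigma|\le C_1:=C_0+48\pi\bar\rho$ on the line. Put $\eta_0=4C_1$. For fixed $\lambda$, formula (11) shows that the supremum of $|\Sigma|$ on the line is continuous in $\eta$ and tends to zero as $\eta\to\infty$. For $\eta\ge\eta_0$ we have just shown that it cannot lie in $(C_1,2C_1]$. Therefore $|\Sigma|\le C_1$ on the line $\operatorname{Im}\zeta=\eta_0$, for every $\lambda$. Now (14) gives $\nu_{s,k}([x-1,x+1])\le C/(1+x^2)$, and hence

$$
\nu_{s,k}(|y|>R)\le C/R.\tag{17}
$$

The same bound holds for $\nu^0$.

Consider the finite number

$$
E_*=\lim_{R\to\infty}\ \limsup_{\lambda\to0}\ \sup_{s,\,k,\,|x|\le R}|\Sigma_{s,k}(x+i\eta_0)-\Gamma_{s,k}|.
$$

Fix $R$, take $R'\ge2R$, and repeat the derivation of (16) for $|\operatorname{Re}\zeta|\le R$. The region $|v|>R'$ contributes $O(1/R')$. So does the region $|v|\le R'$, $|y|>R'^2$, by (17). In the remaining region the arguments $\zeta+v-y$ are bounded, so it contributes at most $(E_*+o(1))/4$. With (13) this gives $E_*\le E_*/4$, so $E_*=0$.

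The transforms thus converge on a line, and $\nu_{s,k}\to\nu^0_{s,k}$ weakly. By (4) and reflection symmetry, $\Gamma_{1,\pm k_0}=\delta_0-i\kappa/2$ for some real $\delta_0$. In the frame rotating at frequency $\omega_a(k_0)+\lambda^2\delta_0$, the covariance of each observed mode therefore tends to $e^{-|\tau|/2}$. By (17), its mean square increment over kinetic time $\tau$ is at most $C|\tau|$. For Gaussian processes this gives tightness. We have proved the following.

**Theorem 1.** *Assume (A), (B) and (4), with initial law $\mathbb P$. As $N\to\infty$ and then $\lambda\to0$, the processes*

$$
Z_k(\tau)=e^{i(\omega_a(k_0)+\lambda^2\delta_0)t}\,a_k(t),\qquad k\in K_N,\quad t=\tau/(\kappa\lambda^2),
$$

*converge in law, locally uniformly on $0\le\tau<\infty$, to independent stationary solutions of $dZ=-\frac12Z\,d\tau+dB$. Here $B$ is a complex Brownian motion with $\mathbb E|B(\tau)|^2=\tau$. In particular, $X$ converges to the stationary diffusion*

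$$
dX=(m-X)\,d\tau+\sqrt{2X}\,dW,\tag{18}
$$

*where $W$ is a standard real Brownian motion.*

We can now count avalanches along an orbit. Fix a trigger ratio $y_0>1$ and a threshold $\theta>0$. An avalanche starts when $X$ reaches $y_0\theta$ after having been at or below $\theta$. It ends at the next return to $\theta$. Its profile and size are

$$
Y(t)=\theta^{-1}X(\tau_{\rm start}+\theta t)\quad(0\le t\le T),\qquad S=\int_0^TY(t)\,dt,
$$

where $T$ is its duration and $t$ now denotes this rescaled time. We measure the distance between profiles by the Hausdorff distance between their graphs. Convergence then means that the durations converge and the stopped paths converge uniformly.

The diffusion (18) is recurrent, and it crosses a level immediately on reaching it. Its first $J$ profiles are therefore almost surely continuous functions of its path, and Theorem 1 applies to them. By the strong Markov property they are independent and identically distributed. Each has the law of $|Z|^2$ stopped at 1, where $Z\in\mathbb C^m$ solves $dZ=-\frac\theta2Z\,dt+dB$ with $|Z(0)|^2=y_0$.

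As $\theta\to0$, this $Z$ converges locally uniformly to $Z(0)+B$, whose squared modulus has generator $y\partial_y^2+m\partial_y$. If the limit reaches 1, the profiles converge. Otherwise their durations tend to infinity.

The function $y^{1-m}$ is harmonic for this generator and bounded on $[1,\infty)$. Doob's transform by it changes the drift from $m$ to $m+2(1-m)$. Hence the law of the limiting profile, restricted to the event of return, is $y_0^{1-m}\mathbb A_m$. Here $\mathbb A_m$ is the law of

$$
dY=(2-m)\,dt+\sqrt{2Y}\,dW,\qquad Y(0)=y_0,\tag{19}
$$

stopped at 1, a level that it reaches almost surely. The law of large numbers gives our main result.

**Theorem 2.** *Under the assumptions of Theorem 1, let $Y_1,Y_2,\dots$ be the successive avalanches along one orbit of (1). Let $F$ be a bounded continuous function of the profile that vanishes for all sufficiently large durations. Set $F(Y_j)=0$ if the $j$th avalanche is never completed. Then for every $\delta>0$,*

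$$
\lim_{\theta\to0}\,\limsup_{J\to\infty}\,\limsup_{\lambda\to0}\,\limsup_{N\to\infty}\ \mathbb P\bigg(\Big|\frac1J\sum_{j=1}^JF(Y_j)-y_0^{1-m}\mathbb A_m(F)\Big|>\delta\bigg)=0.
$$

*For $m=2$, equation (19) is Feller's critical branching diffusion $dY=\sqrt{2Y}\,dW$.*

Feller's diffusion is the scaling limit of critical Galton–Watson processes with finite variance. Thus a fraction $1/y_0$ of the avalanches of a counterpropagating pair has the full path law of thresholded critical branching. This fraction is close to one when the trigger is close to the threshold. The drift vanishes for every admissible choice of dispersion relations and couplings.

To obtain the scaling laws, let $m\ge2$ and $\alpha=m-1$. We use two classical facts [8]. First, a Bessel process of index $-a<0$ started at $x$ reaches zero at a time distributed as $x^2/(2\gamma_a)$, where $\gamma_a$ is a standard gamma variable of shape $a$. Second, given that time, its path is a Bessel bridge of index $a$.

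Run (19) from a level $y$ down to zero. Then $\sqrt{2Y}$ is a Bessel process of index $-\alpha$. In the clock $2\int Y\,dt$, the process $Y$ itself is a Bessel process of index $-\alpha/2$. So the total duration and size satisfy

$$
T_0\overset d=\frac y{\gamma_\alpha},\qquad S_0\overset d=\frac{y^2}{4\gamma_{\alpha/2}}.\tag{20}
$$

Given $T_0$, the path is distributed as

$$
Y(T_0x)=\big|(1-x)\sqrt y\,\mathbf e+\sqrt{T_0}\,\mathcal B(x)\big|^2,\qquad0\le x\le1.\tag{21}
$$

Here $\mathbf e$ is a unit vector and $\mathcal B$ is a Brownian bridge in $\mathbb C^m$, with $\mathbb E|\mathcal B(x)|^2=mx(1-x)$.

A path from $y_0$ to 0 is the concatenation $YY'$ of an avalanche $Y$ with law $\mathbb A_m$ and an independent path $Y'$ from 1 to 0. Durations add, and so do sizes. If $U,U'\ge0$ are independent with tails $O(x^{-a})$, then for $0<\delta<1$,

$$
\begin{aligned}
\Pr(U+U'>x)&\ge\Pr(U>x)+\Pr(U'>x)-O(x^{-2a}),\\
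\Pr(U+U'>x)&\le\Pr(U>(1-\delta)x)+\Pr(U'>(1-\delta)x)+O_\delta(x^{-2a}).
\end{aligned}
$$

So the tail constants in (20) for $y=y_0$ and $y=1$ may be subtracted. As $x\to\infty$,

$$
\mathbb A_m(T>x)\sim\frac{y_0^\alpha-1}{\Gamma(\alpha+1)}\,x^{-\alpha},\qquad \mathbb A_m(S>x)\sim\frac{y_0^\alpha-1}{2^\alpha\,\Gamma(\alpha/2+1)}\,x^{-\alpha/2},\tag{22}
$$

where $\Gamma(\cdot)$ is Euler's function. The size exponent is the one found in [7].

The same subtraction gives the shape. Let $Y_\ell(t)=Y(\ell t)/\ell$. Let $\mathsf n$ be the measure under which the duration has density $T^{-\alpha-1}/\Gamma(\alpha)$ and the path is $T|\mathcal B(t/T)|^2$. Take $F$ bounded, Lipschitz, and zero for durations at most $\delta$. For the path from $y$ to 0, equations (20) and (21) and dominated convergence give $\ell^\alpha\mathbb EF(Y_\ell)\to y^\alpha\mathsf n(F)$.

Write $\|Y\|=\max(T,\sup Y)$. Both $\|Y\|$ and $\|Y'\|$ have tails $O(x^{-\alpha})$, by (20) and because $Y^\alpha$ is a nonnegative local martingale. The graph of a concatenation lies within a constant times the norm of either piece from the graph of the other piece. Hence

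$$
|F((YY')_\ell)-F(Y_\ell)-F(Y'_\ell)|\le C\min(1,\|Y_\ell\|,\|Y'_\ell\|)\,\mathbf 1_{\{\max(\|Y_\ell\|,\|Y'_\ell\|)>\delta/2\}}.
$$

By independence, the right side has expectation $o(\ell^{-\alpha})$. Under $\mathbb A_m$ we therefore have $\ell^\alpha\mathbb EF(Y_\ell)\to(y_0^\alpha-1)\mathsf n(F)$. The duration has no atoms under $\mathsf n$, so we may condition on $\ell\le T\le R\ell$ for any fixed $R>1$.

Means converge as well. For large $\ell$, the path $Y'$ lasts at most $\ell$ with probability at least $1/2$. Comparison with (21) then bounds $\mathbb A_m(\ell\le T\le R\ell,\ \sup Y>x\ell)$ by $C\ell^{-\alpha}e^{-x/C}$, which gives uniform integrability.

Finally, for $m=2$ the process $Y$ is a Brownian motion in the clock $2\int Y\,dt$. So $2S$ is the time a Brownian motion takes to descend by $y_0-1$. Collecting these facts, we obtain the following.

**Theorem 3.** *For $m\ge2$, the limiting avalanche law $\mathbb A_m$ has the tails (22). In the usual convention for densities, the duration exponent is $m$ and the size exponent is $(m+1)/2$. Conditionally on $\ell\le T\le R\ell$, with $R>1$ fixed and $\ell\to\infty$, the shape $Y(Tx)/T$ converges in law to $|\mathcal B(x)|^2$, and*

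$$
\mathbb E\,\frac{Y(Tx)}T\to mx(1-x),\qquad\mathbb E\,\frac S{T^2}\to\frac m6.
$$

*For $m=2$ the exponents are $2$ and $3/2$, and the size density is exactly*

$$
\frac{y_0-1}{2\sqrt\pi}\,S^{-3/2}\exp\Big(-\frac{(y_0-1)^2}{4S}\Big).
$$

The parabola and the relation $S\propto T^2$ thus hold for every $m\ge2$, while the exponents of [2] single out $m=2$. One mode is not enough. For $m=1$, the duration is the time a planar Brownian motion takes to reach a disc, and its tail is $\log y_0/\log x$ [20].

The remaining fraction $1-y_0^{1-m}$ of avalanches lies beyond the power law range. For $m\ge2$, the time that (18) takes to descend from $y_0\theta$ to $\theta$ has Laplace transform $U_q(y_0\theta)/U_q(\theta)$, where

$$
U_q(x)=\frac1{\Gamma(q)}\int_0^\infty e^{-xw}w^{q-1}(1+w)^{m-q-1}\,dw
$$

is the decreasing positive solution of $xU''+(m-x)U'=qU$. Put $q=z\theta^{m-1}$ and $x=y\theta$, and let $\theta\to0$. The range $w\le1$ contributes $1+o(1)$. The range $w>1$ contributes $z(m-2)!\,y^{1-m}+o(1)$. The descent time is $\theta T$, so

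$$
\mathbb E\,e^{-z\theta^mT}\to y_0^{1-m}+\frac{1-y_0^{1-m}}{1+(m-2)!\,z}.\tag{23}
$$

These long avalanches therefore have asymptotically exponential durations, with mean $(m-2)!\,\theta^{-m}$. They form a flat shoulder followed by a steep fall. This resembles the flattening before the cutoff that is emphasized in [5].

A branching description also holds for spike trains, for every $m$ and with no threshold. Given the wave orbit, let spikes form a Poisson process with rate $\beta(\beta+1)X(\tau)$ in kinetic time. Every positive gain can be written in this form with $\beta>0$. Compare this with a stationary population in which individuals immigrate at rate $m\beta$, and each gives birth at rate $\beta$ and dies at rate $\beta+1$.

For the diffusion (18), the spike times and the death times have the same law. This is the identity of [9], and we verify the parameters. Take $\phi$ continuous and compactly supported, with $0\le\phi\le1$. For the spikes, the Feynman–Kac formula gives $\mathbb E\prod_i(1-\phi(\tau_i))=\exp(-m\int\psi)$, where $\psi$ vanishes for large $\tau$ and

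$$
\psi'=\psi+\psi^2-\beta(\beta+1)\phi.
$$

Let $1-v(\tau)$ be the same expectation for the deaths in the family of one individual alive at time $\tau$. The backward equation is $v'=v+\beta v^2-(\beta+1)\phi$, so $\psi=\beta v$. Poisson immigration gives the expectation $\exp(-m\beta\int v)$, which agrees with that for the spikes.

It remains to pass to the limit. On a bounded window, the spike laws driven by two coupled intensities $X$ and $\tilde X$ differ in total variation by at most $\mathbb E\min\big(1,\beta(\beta+1)\int|X-\tilde X|\big)$. Applying Skorokhod's representation to each of the two limits in Theorem 1 gives our last result.

**Theorem 4.** *Under the assumptions of Theorem 1, fix $\beta>0$ and any bounded window of kinetic time. As $N\to\infty$ and then $\lambda\to0$, the law of the spike train in that window converges in total variation to the law of the death times of the population above. Its branching ratio is $\beta/(\beta+1)$.*

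In this limit no statistical test on the spike times can distinguish the waves from the branching population. The branching ratio is close to one whenever many spikes occur per wave relaxation time.

In summary, weak cubic interactions with quasirandom signs make the waves act as their own source of noise. In the successive limits of Theorem 2, this noise gives a fixed fraction of the avalanches of a counterpropagating pair the law of critical branching, including its exponents and shapes. This establishes a precise form of the proposal of [5]. It also limits that proposal, since the exponents depend on the number of modes observed.

The results concern the conservative system (1) in its invariant Gaussian state, and size means integrated intensity. They do not cover the dissipative single-mode equation of [5], spatial avalanche areas, or constant couplings, which violate (B). Nor do they show that cortex is such a system. They do show that the temporal statistics of avalanches, or of pooled spikes, cannot by themselves prove that activity spreads by branching, in cortex or in other media that carry interacting waves.

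---

[1] G. Buzsáki, *Rhythms of the Brain* (Oxford University Press, 2006).

[2] J. M. Beggs and D. Plenz, J. Neurosci. **23**, 11167 (2003).

[3] S. Zapperi, K. B. Lauritsen, and H. E. Stanley, Phys. Rev. Lett. **75**, 4071 (1995).

[4] J. P. Sethna, K. A. Dahmen, and C. R. Myers, Nature **410**, 242 (2001); N. Friedman *et al.*, Phys. Rev. Lett. **108**, 208102 (2012).

[5] V. L. Galinsky and L. R. Frank, *Neuronal avalanches and critical dynamics of brain waves*, arXiv:2111.07479.

[6] J. Touboul and A. Destexhe, Phys. Rev. E **95**, 012413 (2017); V. Priesemann and O. Shriki, PLoS Comput. Biol. **14**, e1006081 (2018); M. C. Morrell, I. Nemenman, and A. Sederberg, arXiv:2301.00759.

[7] P. Le Doussal and K. J. Wiese, arXiv:0808.3217, Appendix E; P. Le Doussal, arXiv:2203.10512.

[8] J. Pitman and M. Yor, Z. Wahrsch. Verw. Gebiete **59**, 425 (1982); A. Göing-Jaeschke and M. Yor, Bernoulli **9**, 313 (2003).

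[9] P. Clifford and G. Wei, Ann. Appl. Probab. **3**, 863 (1993).

[10] G. W. Ford, M. Kac, and P. Mazur, J. Math. Phys. **6**, 504 (1965).

[11] J. Lukkarinen and H. Spohn, Invent. Math. **183**, 79 (2011).

[12] Y. Deng and Z. Hani, arXiv:2104.11204; arXiv:2311.10082.

[13] R. H. Kraichnan, J. Math. Phys. **2**, 124 (1961); X.-Y. Hu and V. Rosenhaus, arXiv:2303.03421.

[14] E. Witten, arXiv:1610.09758; A. Biggs, L. L. Lin, and J. Maldacena, arXiv:2601.08908.

[15] F. R. K. Chung, R. L. Graham, and R. M. Wilson, Combinatorica **9**, 345 (1989).

[16] A. Weil, Proc. Natl. Acad. Sci. USA **34**, 204 (1948).

[17] M. Gubinelli and N. Perkowski, Probab. Theory Relat. Fields **178**, 1067 (2020).

[18] D. Nualart and G. Peccati, Ann. Probab. **33**, 177 (2005); G. Peccati and C. A. Tudor, Séminaire de Probabilités XXXVIII, 247 (2005).

[19] M. Reed and B. Simon, *Methods of Modern Mathematical Physics II* (Academic Press, 1975), Theorem X.39.

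[20] G. A. Hunt, Trans. Amer. Math. Soc. **81**, 294 (1956); F. Spitzer, Trans. Amer. Math. Soc. **87**, 187 (1958).
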